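# Quantum Metropolis-Hastings algorithm with the optimal dependence on the data size for well-specified and misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Metropolis-Hastings (MH) algorithms give a quadratic speedup in the spectral gap $\Delta$, but in Bayesian inference each step involves a log-likelihood that is a sum over $M$ observations. Miyamoto proposed estimating this sum by quantum Monte Carlo integration. His bound improves the dependence on $M$ only under a variance condition that ordinary independent samples do not satisfy. We remove this condition and show that the optimal exponent of $M$ is decided by the origin of the data. If the data are drawn from the model, the posterior can be sampled with $\tilde O(I\sqrt{M/\Delta})$ evaluations of single terms, where $I$ bounds the information gained from prior to posterior. This holds for every model with positive likelihoods, with no independence, smoothness or moment assumption. If the data are i.i.d. from an arbitrary source and the loss is bounded, the exponent of $M$ is $3/4$. For worst-case data it is $1$. All three exponents are optimal, and in the first case the joint dependence on $M$ and $\Delta$ is optimal up to logarithms. Classically, the exponent is $1$ in all three cases. We also obtain faster algorithms for credible intervals, including those of gravitational wave parameters.

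## I. Introduction

The Metropolis-Hastings (MH) algorithm is a standard way to sample a Bayesian posterior $P\propto P_0e^{-L}$. Its cost is the product of two factors. The number of steps scales as the inverse of the spectral gap $\Delta$, and each step evaluates $L(x)=\sum_{i=1}^M\ell(i,x)$, which has one term per observation. Quantum walks and quantum simulated annealing (QSA) reduce the first factor to $\Delta^{-1/2}$ [2–4]. For large data sets, one would like to reduce the second factor too. Classical subsampling faces strong obstructions here [5].

Miyamoto [1] approached this problem by estimating $L$ inside the quantum walk with quantum Monte Carlo integration (QMCI). His method replaces the factor $M$ by $\tilde O(\sigma/\Delta\epsilon)$, where $\epsilon$ is the accuracy and $\sigma$ is the standard deviation of $M\ell(i,x)$ over $i$. He found $\sigma=O(\sqrt M)$ in gravitational wave (GW) data analysis. He also pointed out that $\sigma$ is of order $M$ for general independent samples, in which case the advantage disappears. This leaves a basic question: is the speedup in the data size a feature of special likelihoods, or of Bayesian inference itself?

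We show that it is the latter, and we determine its size. Table I summarizes the results, which are Theorems 6 and 7.

**TABLE I.** Number of evaluations of $\ell$ needed to sample $P$, up to logarithms. Here $\delta$ is the probability of the data sets on which the algorithm may fail. The quantities $I\le H$ bound the information gain and $\log(1/\min_xP_0(x))$, respectively. Both are logarithmic in the instances that give the lower bounds.

| Origin of the data | Proposed method | Quantum lower bound | Classical lower bound |
|---|---|---|---|
| The model itself | $I\sqrt{M/\Delta}$ | $\sqrt{M/\Delta}$ | $M$ |
| Any i.i.d. source, bounded loss | $\sqrt I\,(HM)^{3/4}/\sqrt{\delta\Delta}$ | $\min\{M,\,M^{3/4}/\sqrt\delta\}$ | $M$ |
| Worst case | $M\sqrt{I/\Delta}$ | $M$ | $M$ |

A better mean estimator alone cannot give these bounds, because computing $L(x)-L(y)$ to constant accuracy can take $\Omega(M)$ queries. The main point is statistical. We prove that a proposal whose log-likelihood ratio is expensive to compute is almost always so poor that a crude estimate suffices to reject it. For well-specified models this follows from an exponential moment identity. For misspecified models it follows from an isolation property of near-minimizers of the empirical loss. We then construct the reflection about the posterior state in a way that tolerates the rare exceptions without losing the spectral gap.

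The closest work besides [1] is as follows. Ozgul et al. [6] gave quantum samplers for finite sums under smoothness and convexity or isoperimetric assumptions. Belovs [7] showed that distinguishing two known distributions costs the inverse of their Hellinger distance, which is a two-hypothesis precursor of the exponent $1/2$. Our moment identity uses averaged densities and Markov's inequality, as in consistency proofs for likelihood methods [8]. Our isolation lemma is a quantitative relative of the stability theorem of Caponnetto and Rakhlin [9]; see [10] for convex least squares.

The quantum subroutines also draw on known ideas. These are dyadic decomposition [11], amplification followed by conversion to a phase [12], detailed balance in expectation [13], and factorization of the generator [14]. To our knowledge, no bound sublinear in $M$ was known for general models in either of the first two rows of Table I.

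Sec. II collects the tools. Sec. III presents the algorithm and its analysis, and Sec. IV proves the lower bounds. Sec. V treats GW parameter estimation, and Sec. VI concludes.

## II. Preliminary

### A. Notation

The state space $\Omega\subset\mathbb R^d$ is finite, the prior $P_0$ is positive, and $M\ge2$. For $\beta\in[0,1]$ we define

$$L(x)=\sum_{i=1}^M\ell(i,x),\qquad P_\beta(x)=\frac{P_0(x)e^{-\beta L(x)}}{Z_\beta},\qquad |P_\beta\rangle=\sum_x\sqrt{P_\beta(x)}\,|x\rangle .$$

We write $P=P_1$, $R_\beta=2|P_\beta\rangle\langle P_\beta|-\mathbb 1$ and $H=\max\{1,\log(1/\min_xP_0(x))\}$. Note that $\log|\Omega|\le H$ and $\mathrm{KL}(P\|P_0)\le H$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. As in [1], we neglect rounding errors in arithmetic. Circuits may be controlled and inverted. A circuit implements a unitary with error $\eta$ if, on every normalized input with clean ancillas, its output is within $\eta$ of the ideal one.

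The notation $\tilde O$ hides powers of the logarithms of $M$, $1/\Delta$, the inverse error parameters, and the numbers $I,\bar L$ in Assumption 2 below. For credible intervals it also hides powers of the logarithm of the number of values of the coordinate considered.

### B. Metropolis-Hastings algorithm

Let $T$ be a proposal distribution such that $T(x,y)>0$ if and only if $T(y,x)>0$. Sums over pairs run over those with $T(x,y)>0$. For a given $\beta$ and such a pair, define

$$z_0=\log\frac{P_0(y)T(y,x)}{P_0(x)T(x,y)},\qquad a_i=\beta\big(\ell(i,x)-\ell(i,y)\big),\qquad z=z_0+\sum_{i=1}^Ma_i .\tag{1}$$

Exchanging $x$ and $y$ reverses the signs of these numbers. The MH chain for $P_\beta$ accepts the move from $x$ to $y$ with probability $\min\{1,e^z\}$. Its spectral gap is one minus its second largest eigenvalue.

Put $\alpha_0(z)=\min\{1,e^{z/2}\}$, and for $\psi\in\mathbb C^\Omega$ put $\psi_{xy}=\sqrt{T(x,y)}\,\psi_x$. If the gap is at least $\Delta$, then

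$$\frac12\sum_{x,y}\big|\alpha_0(z)\psi_{xy}-\alpha_0(-z)\psi_{yx}\big|^2\ge\Delta\|\psi\|^2\qquad\text{for all }\psi\perp|P_\beta\rangle,\tag{2}$$

since the left side is the Dirichlet form of $\psi/\sqrt{P_\beta}$.

### C. Quantum Monte Carlo integration

**Theorem 1** (Theorem 1.1 in [15], stated for sums). *Given an oracle for $b\in\mathbb R^M$ and $n\ge1$, one can estimate $\sum_ib_i$ within $\sqrt M\|b\|/n$, with probability at least $1-\eta$, using $O(n\log(1/\eta))$ queries. No bound on $\|b\|$ has to be known.*

We use two other standard facts. If at most $k$ of $M$ items are marked, repeated Grover search finds all of them with $\tilde O(\sqrt{Mk})$ queries [16]. Amplitude estimation gives the probability of an event under $P$ within $\epsilon$, with success probability at least $8/\pi^2$, from one copy of $|P\rangle$ and $O(1/\epsilon)$ uses of $R_1$ [17].

### D. Quantum singular value transformation

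A unitary $\mathsf U$ *encodes* a matrix $\mathsf A$ if $\mathsf A=\Pi'\mathsf U\Pi$ for known projectors $\Pi,\Pi'$. Products and averages of encoded matrices can be encoded with one use of each encoding [18].

**Theorem 2** ([18]). *Suppose that $\mathsf U$ encodes $\mathsf A$. Each of the following can be done with error $\eta$.*

1. *If $\gamma>1$ and $\|\mathsf A\|\le1/(2\gamma)$, encode $\gamma\mathsf A$ with $O(\gamma\log(\gamma/\eta))$ uses of $\mathsf U$.*
2. *If $\Pi=\Pi'$ and $\mathsf A$ is Hermitian, encode $e^{i\tau\mathsf A}$ with $O(|\tau|+\log(1/\eta))$ uses.*
3. *If $\mathsf A$ has no singular value in $(\theta,2\theta)$, implement the reflection about the span of the right singular vectors with singular value at most $\theta$, with $O(\theta^{-1}\log(1/\eta))$ uses.*

Expectations can be encoded as well. Suppose that a quantum algorithm takes a pair $(x,y)$ and outputs a random number $Y\in[-1,1]$. Run it with its measurements deferred, rotate a fresh qubit so that its amplitude on $|0\rangle$ is $Y$, and run the algorithm backward. This encodes the diagonal matrix with entries $\mathbb E[Y\mid x,y]$.

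### E. Quantum simulated annealing

The following variant of the adaptive schedules of [4, 19] is proved in Appendix A.

**Lemma 1.** *Let $I\ge\max\{1,\mathrm{KL}(P\|P_0)\}$ and $\bar L\ge\max\{2,\mathbb E_{P_0}L-\mathbb E_PL\}$ be given. From copies of $|P_0\rangle$, one can generate $|P\rangle$ with probability at least $1-\epsilon$, using $\tilde O(\sqrt I)$ reflections $R_\beta$.*

## III. Proposed algorithm

### A. Problem setting

The access model is that of [1].

**Assumption 1.** *The prior $P_0$ and the proposal $T$ do not depend on the data. We have circuits that generate $|P_0\rangle$, map $|x\rangle|0\rangle$ to $|x\rangle\sum_y\sqrt{T(x,y)}|y\rangle$, and compute $z_0$. We also have an oracle $O_\ell:|x\rangle|i\rangle|0\rangle\mapsto|x\rangle|i\rangle|\ell(i,x)\rangle$.*

Complexity means the number of queries to $O_\ell$.

**Assumption 2.** *We are given $\Delta\in(0,1]$ such that the MH chain for $P_\beta$ has spectral gap at least $\Delta$ for every $\beta\in(0,1]$. We are also given $I$ and $\bar L$ as in Lemma 1.*

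One can always take $I=H$. We consider two alternative assumptions on the data $X=(X_1,\dots,X_M)$.

**Assumption 3 (well-specified model).** *We have $\ell(i,x)=-\log p_x(X_i\mid X_{<i})$, where the $p_x(\cdot\mid X_{<i})$ are positive conditional probability densities with respect to fixed reference measures. The data have density $\sum_xP_0(x)p_x(X)$, where $p_x(X)=\prod_ip_x(X_i\mid X_{<i})$.*

This covers independent samples, regression and time series.

**Assumption 4 (arbitrary i.i.d. source).** *The $X_i$ are i.i.d. with an arbitrary unknown law, and $\ell(i,x)=f(X_i,x)$ for a function $f$ with values in $[0,1]$.*

### B. Hard proposals are rare

Set $\Lambda=\log(4/\Delta)$. For a pair $(x,y)$, let

$$V=\sum_{i=1}^M\min\{1,a_i^2\}.$$

**Definition 1.** For $v\ge1$, the pair $(x,y)$ is *$v$-hard* if

$$V>v\qquad\text{and}\qquad z\ge-\Lambda-\frac{3\|a\|}{\sqrt v}.\tag{3}$$

We denote by $h_\beta(v)$ the probability that a pair drawn from $P_\beta(x)T(x,y)$ is $v$-hard.

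We will see that $\tilde O(\sqrt{Mv})$ queries handle every pair that is not $v$-hard. If $V\le v$, they suffice to implement the acceptance step accurately. If the second condition fails, they suffice to see that the move should be rejected. It remains to find how large $v$ must be.

#### 1. Well-specified models

**Theorem 3.** *Under Assumption 3, the following holds with probability at least $1-\delta$ over the data. For all $\beta\in(0,1]$ and $v\ge150^2$,*

$$h_\beta(v)\le\frac1\delta\exp\Big((1-\beta)\,\mathrm{KL}(P\|P_0)+\frac\Lambda2-\frac v{10}\Big).$$

At $\beta=1$, the bound involves neither the model nor the size of $\Omega$.

*Proof.* Define

$$F_\beta=\sum_{x,y}P_\beta(x)T(x,y)\,e^{z/2}\prod_{i=1}^M\cosh(a_i/2).$$

We first bound $F_1$. Let

$$w_{xy}=\sqrt{P_0(x)T(x,y)P_0(y)T(y,x)},\qquad q_{xy}(X)=\prod_{i=1}^M\frac{p_x(X_i\mid X_{<i})+p_y(X_i\mid X_{<i})}2 .$$

The Cauchy–Schwarz inequality gives $\sum w_{xy}\le1$. Each $q_{xy}$ is a product of conditional densities, so it integrates to one. We have

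$$P_\beta(x)T(x,y)e^{z/2}=w_{xy}\,(p_xp_y)^{\beta/2}/Z_\beta .$$

Since $\sqrt{st}\cosh(\frac12\log\frac ts)=\frac{s+t}2$, it follows that

$$F_1=\frac1{Z_1}\sum_{x,y}w_{xy}\,q_{xy}(X).$$

The denominator $Z_1$ is exactly the density of the data. Hence $\mathbb EF_1=\sum w_{xy}\le1$, and $F_1\le1/\delta$ with probability at least $1-\delta$. We assume this event from now on.

Convexity of $\log\cosh$ gives $\cosh(\beta u)\le(\cosh u)^\beta$. Together with Hölder's inequality, this yields

$$F_\beta\le\frac1{Z_\beta}\sum_{x,y}w_{xy}\,q_{xy}^\beta\le\frac{(Z_1F_1)^\beta}{Z_\beta}.$$

By Jensen's inequality, $Z_\beta/Z_1^\beta=\mathbb E_P[(P_0/P)^{1-\beta}]\ge e^{-(1-\beta)\mathrm{KL}(P\|P_0)}$. Therefore

$$F_\beta\le\delta^{-1}e^{(1-\beta)\mathrm{KL}(P\|P_0)}.\tag{4}$$

Now take a $v$-hard pair and let $U=\sum_i\min\{|a_i|,a_i^2\}$. Then $U\ge V>v\ge1$. Treating the entries with $|a_i|\le1$ and $|a_i|>1$ separately gives $\|a\|\le\sqrt U+U\le2U$.

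For $u>0$, the ratio $\log\cosh(u/2)/u^2$ decreases and the ratio $\log\cosh(u/2)/u$ increases. Since $\log\cosh(1/2)>0.12$, we get $\sum_i\log\cosh(a_i/2)\ge0.12\,U$. Thus

$$\frac z2+\sum_i\log\cosh\frac{a_i}2\ge-\frac\Lambda2+\Big(0.12-\frac3{\sqrt v}\Big)U\ge-\frac\Lambda2+\frac v{10}.$$

So $F_\beta\ge h_\beta(v)\,e^{v/10-\Lambda/2}$, and the claim follows from Eq. (4). ∎

If the data come from a fixed parameter $x^*\in\Omega$, then $\mathbb EF_1\le1/P_0(x^*)\le e^H$. The theorem then holds with an extra factor $e^H$, which increases the required $v$ by $10H$.

#### 2. Misspecified models

Let $\hat x$ minimize $L$, and define

$$G(y)=L(y)-L(\hat x),\qquad J=\lceil\log_2M\rceil,\qquad K=J\sqrt{MH}/\delta .$$

The next lemma says that a point with nearly minimal total loss is close to $\hat x$ term by term.

**Lemma 2.** *Under Assumption 4, with probability at least $1-\delta$ over the data, every $y\in\Omega$ satisfies*

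$$\sum_{i=1}^M\big(\ell(i,y)-\ell(i,\hat x)\big)^2\le257K\,\big(1+G(y)\big).$$

*Proof.* We reweight the data at random. A distant near-minimizer would make the minimum drop substantially, and we show that the expected drop is small.

Let $\bar\ell_i(x)=\ell(i,x)-\mathbb E\ell(i,x)$. For $w\in\mathbb R^M$, define

$$L^w(x)=\mathbb EL(x)+\sum_iw_i\bar\ell_i(x),\qquad\Phi(w)=\mathbb E\min_xL^w(x).$$

The function $\Phi$ is concave. By independence and Jensen's inequality, it is maximal at $w_i=0$ as a function of $w_i$. It is therefore nonincreasing in each $w_i\ge0$. For $w\in[0,1+p]^M$ we obtain

$$\Phi(w)\ge\Phi\big((1+p)\mathbf 1\big)\ge\Phi(\mathbf 1)-p\,\mathbb E\max_x\big(\mathbb EL(x)-L(x)\big)\ge\Phi(\mathbf 1)-p\sqrt{MH}.\tag{5}$$

The last step is Hoeffding's maximal inequality.

Take $w_i=1+p-\xi_i$, where the $\xi_i$ are Bernoulli($p$) variables independent of each other and of the data. Put

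$$\Gamma_p=L(\hat x)-\mathbb E_\xi\min_xL^w(x).$$

Since $\mathbb E_\xi L^w=L$, we have $\Gamma_p\ge0$. Eq. (5) gives $\mathbb E\Gamma_p\le p\sqrt{MH}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\Gamma_p\le pK\qquad\text{for all }p\in\{2^{-1},\dots,2^{-J}\}.\tag{6}$$

Fix such data, such a $p$, and a point $y$, and write $G=G(y)$. Let $c_i=\bar\ell_i(y)-\bar\ell_i(\hat x)\in[-2,2]$ and $Y=\sum_i(p-\xi_i)c_i$. Then $L^w(y)-L^w(\hat x)=G+Y$, so

$$\min_xL^w(x)\le L^w(\hat x)+G+\min\{0,Y\}.$$

Because $\mathbb E_\xi Y=0$, taking expectations gives $\mathbb E_\xi|Y|\le2(G+\Gamma_p)$.

Let $u=\mathbb E_\xi Y^2=p(1-p)\|c\|^2$. We have $\mathbb E_\xi Y^4\le3u^2+4u$. If $u\ge4$, Hölder's inequality gives $(\mathbb E_\xi|Y|)^2\ge u^3/\mathbb E_\xi Y^4\ge u/4$. In either case $u\le16(1+G+\Gamma_p)^2$, and hence

$$\|c\|^2\le\frac{32\,(1+G+pK)^2}p.\tag{7}$$

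If $K(1+G)\ge M$, the claim is trivial. Otherwise, since $K\ge\sqrt M$, the number $r=(1+G)/K$ lies in $(1/M,1)$. We can then choose $p$ in Eq. (6) with $r/2<p\le r$, and Eq. (7) gives $\|c\|^2\le256K(1+G)$.

Finally, $b_i=\ell(i,y)-\ell(i,\hat x)$ differs from $c_i$ by a number independent of $i$, and $\sum_ib_i=G\le M$. Therefore

$$\|b\|^2=\sum_i(b_i-G/M)^2+G^2/M\le\|c\|^2+G\le257K(1+G).\qquad∎$$

**Theorem 4.** *On the event of Lemma 2, let $t>0$ and $A=2+H+t+\Lambda$. Then $h_\beta(v)\le2e^{-t}$ for all $\beta\in(0,1]$ and $v\ge5000KA$.*

*Proof.* We have $P_\beta(x)\le P_0(x)e^{H-\beta G(x)}$. So, for a pair drawn from $P_\beta(x)T(x,y)$, both $e^{\beta G(x)}$ and $e^{z_0}$ have expectation at most $e^H$. Except with probability $2e^{-t}$, we therefore have $\beta G(x)\le H+t$ and $z_0\le H+t$. We show that such a pair is not $v$-hard.

Let $s=\beta G(y)$. Eq. (1) and Lemma 2 give

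$$z\le2(H+t)-s,\qquad\|a\|^2\le514K\beta^2\big(2+G(x)+G(y)\big)\le514K(A+s).$$

In particular, $3\|a\|/\sqrt v\le\sqrt{A+s}$. If the second condition in Eq. (3) holds, then

$$s\le2A+\sqrt{A+s}\le2A+\tfrac12(1+A+s),$$

so $s\le6A$. But then $V\le\|a\|^2\le3598KA<v$, and the first condition fails. ∎

By rescaling, a loss with values in an interval of length $B\ge1$ is covered with $K$ replaced by $B^2K$.

### C. Reflection about the target state

We use the smooth acceptance amplitude

$$\alpha(z)=\frac1{1+e^{-z/2}}=\frac{\alpha_0(z)}{1+e^{-|z|/2}},\qquad\text{which satisfies}\quad\alpha(z)=e^{z/2}\alpha(-z).\tag{8}$$

The following three subroutines are constructed in Appendix B.

**Lemma 3.** *Let $v\ge1$ and $\zeta\in(0,1/4]$. There are three quantum algorithms that take a pair $(x,y)$, make $\tilde O(\sqrt{Mv})$ queries on every input, and behave as follows.*

1. *The first outputs a bit with mean $\chi_{xy}=\chi_{yx}$. If $V\le v$, then $\chi_{xy}\ge1-\zeta$. If $V\ge2v$, then $\chi_{xy}\le\zeta$.*
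2. *The second outputs a bit with mean $\kappa_{xy}$. If $z\ge-\Lambda$, then $\kappa_{xy}\ge1-\zeta$. If $z<-\Lambda-3\|a\|/\sqrt v$, then $\kappa_{xy}\le\zeta$.*
3. *The third outputs a number in $[-\Xi,\Xi]$ with mean $\tilde\alpha_{xy}$, where $1\le\Xi=O(\log(M/\zeta))$. If $V\le2v$, then $|\tilde\alpha_{xy}-\alpha(z)|\le\zeta$.*

It would be natural to reject all moves with large $V$. However, this can trap the chain at unlikely states and close the spectral gap. We instead penalize a state when it proposes an expensive move that is not clearly bad. The penalty preserves the gap, and it barely affects $|P_\beta\rangle$ when hard pairs are rare.

**Theorem 5.** *Under Assumptions 1 and 2, let $\beta\in(0,1]$, $v\ge1$ and $\eta\in(0,1/100]$. There is a circuit with $\tilde O(\sqrt{Mv/\Delta})$ queries that implements $R_\beta$ with error $O(\eta)$ whenever $h_\beta(v)\le\eta^2\Delta$.*

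*Proof.* Apply Lemma 3 with $\zeta$ small enough that $4\Xi\zeta\le\eta\sqrt\Delta$. Define a linear map $\mathsf B\psi=(\mathsf B_1\psi,\mathsf B_2\psi)$ by

$$(\mathsf B_1\psi)_{xy}=\chi_{xy}\big(\alpha(z)\psi_{xy}-\alpha(-z)\psi_{yx}\big),\qquad(\mathsf B_2\psi)_{xy}=(1-\chi_{xy})\,\kappa_{xy}\,\psi_{xy}.$$

First take $\psi=|P_\beta\rangle$. Then $\psi_{yx}=e^{z/2}\psi_{xy}$, so $\mathsf B_1\psi=0$ by Eq. (8). A pair that is not $v$-hard has $(1-\chi_{xy})\kappa_{xy}\le\zeta$. Hence

$$\|\mathsf B|P_\beta\rangle\|\le\sqrt{h_\beta(v)+\zeta^2}\le2\eta\sqrt\Delta.\tag{9}$$

Next take a unit vector $\psi\perp|P_\beta\rangle$, and let $e_{xy}$ be the summand in Eq. (2). If $\chi_{xy}\ge1/2$, Eq. (8) gives $e_{xy}\le16|(\mathsf B_1\psi)_{xy}|^2$. If $\chi_{xy}<1/2$, we use $\alpha_0(z)^2\le4\kappa_{xy}^2+e^{-\Lambda}$ and the same inequality for the reversed pair. They give

$$e_{xy}\le32|(\mathsf B_2\psi)_{xy}|^2+32|(\mathsf B_2\psi)_{yx}|^2+2e^{-\Lambda}\big(|\psi_{xy}|^2+|\psi_{yx}|^2\big).$$

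Summing over pairs, Eq. (2) yields $\Delta\le32\|\mathsf B\psi\|^2+2e^{-\Lambda}$. Since $2e^{-\Lambda}=\Delta/2$, we conclude that

$$\|\mathsf B\psi\|\ge\sqrt\Delta/8.\tag{10}$$

Let $\mathsf T$ be the isometry $\psi\mapsto(\psi_{xy})$, and let $\mathsf S$ swap $x$ and $y$. Define

$$\tilde{\mathsf B}=\Big((\mathbb 1-\mathsf S)\,\mathrm{diag}(\chi\tilde\alpha)\,\mathsf T,\ \ \mathrm{diag}\big((1-\chi)\kappa\big)\,\mathsf T\Big).$$

By Sec. II D, we can encode $\tilde{\mathsf B}/(C\Xi)$ with $\tilde O(\sqrt{Mv})$ queries, where $C$ is an absolute constant. For each pair, either $|\tilde\alpha_{xy}-\alpha(z)|\le\zeta$ or $\chi_{xy}\le\zeta$. Thus $\|\tilde{\mathsf B}-\mathsf B\|\le4\Xi\zeta\le\eta\sqrt\Delta$.

By Eqs. (9) and (10) and the min-max principle, the smallest singular value of $\tilde{\mathsf B}$ is at most $3\eta\sqrt\Delta\le\sqrt\Delta/20$, and all the others are at least $\sqrt\Delta/10$. Let $\phi$ be the right singular vector for the smallest one. Since $\|\tilde{\mathsf B}|P_\beta\rangle\|\le3\eta\sqrt\Delta$, the component of $|P_\beta\rangle$ orthogonal to $\phi$ has norm at most $30\eta$. The reflection about $\phi$ is therefore within $O(\eta)$ of $R_\beta$. Theorem 2(3) implements it with $O(\Xi\Delta^{-1/2}\log(1/\eta))$ uses of the encoding. ∎

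### D. Generating the posterior state and finding the credible interval

The endpoints of an equal-tailed credible interval are quantiles of a coordinate $x^{(k)}$. We call $c$ an *$\epsilon$-approximate $q$-quantile* if $P(x^{(k)}<c)\le q+\epsilon$ and $P(x^{(k)}\le c)\ge q-\epsilon$.

**Theorem 6.** *Suppose that Assumption 1 and either Assumption 3 or Assumption 4 hold, and let $\epsilon,\delta\in(0,1/2)$. There are quantum algorithms and a set of data of probability at least $1-\delta$ with the following property. For all data in this set that satisfy Assumption 2, the algorithms perform the tasks below with the stated numbers of queries, where $Q=(HM)^{3/4}/\sqrt{\delta\Delta}$.*

| Task | Assumption 3 | Assumption 4 |
|---|---|---|
| Implement $R_1$ with error $\epsilon$ | $\tilde O(\sqrt{M/\Delta})$ | $\tilde O(Q)$ |
| Generate $\lvert P\rangle$ within trace distance $\epsilon$ | $\tilde O(I\sqrt{M/\Delta})$ | $\tilde O(\sqrt I\,Q)$ |
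| Find an $\epsilon$-approximate quantile with probability at least $1-\epsilon$ | $\tilde O\big((I+\epsilon^{-1})\sqrt{M/\Delta}\big)$ | $\tilde O\big((\sqrt I+\epsilon^{-1})Q\big)$ |

*Proof.* Suppose first that exact reflections are available. Lemma 1 generates $|P\rangle$ with $\tilde O(\sqrt I)$ of them. For a quantile, we perform binary search over the values of $x^{(k)}$. At each step we estimate the cumulative probability within $\epsilon$ by the median of logarithmically many amplitude estimations. This takes $\tilde O(1)$ copies of $|P\rangle$ and $\tilde O(1/\epsilon)$ further uses of $R_1$. We make the failure probability of each ideal algorithm at most $\epsilon/2$.

Let $n$ bound the number of reflections used, and set $\eta=c\epsilon/n$ for a small absolute constant $c$. The reflection $R_0$ needs no query. We replace every other $R_\beta$ by the circuit of Theorem 5. This changes the output by at most $\epsilon/2$ in trace distance, provided that $h_\beta(v)\le\eta^2\Delta$ for each $\beta$.

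Under Assumption 3, Theorem 3 guarantees this for

$$v=\max\Big\{150^2,\ 10(1-\beta)I+5\Lambda+10\log\frac1{\delta\eta^2\Delta}\Big\}.$$

This is $\tilde O(I)$ in general and $\tilde O(1)$ at $\beta=1$.

Under Assumption 4, Theorem 4 with $t=\log(2/(\eta^2\Delta))$ guarantees it for $v=5000KA=\tilde O(\sqrt MH^{3/2}/\delta)$.

In both cases one event of probability at least $1-\delta$ serves for all $\beta$, so the adaptive choice of the schedule causes no difficulty. Multiplying the numbers of reflections by $\tilde O(\sqrt{Mv/\Delta})$ gives the table. ∎

Measuring the generated state gives a sample within total variation distance $\epsilon$ of $P$. For arbitrary data we can take $v=M$, since no pair is $M$-hard. This gives the last row of Table I.

### E. Comparison with other approaches

QSA with $L$ computed exactly costs $\tilde O(M/\sqrt\Delta)$ per reflection. The method of [1] generates $|P\rangle$ with $\tilde O(\sigma\bar L^{1/2}/\Delta^{3/2}\epsilon)$ queries for small $\epsilon$, and $\sigma$ is generally of order $M$. Both are thus at least linear in $M$.

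For credible intervals, the classical MH algorithm takes $\tilde O(M/\Delta\epsilon^2)$ queries after burn-in. For a well-specified model and $\epsilon\le1/I$, Theorem 6 gives the square root of this entire expression. Classical control variates can do better than plain MH for smooth models, but they need additional structure and preprocessing [5].

## IV. Lower bounds

We call an algorithm a *$\delta$-sampler* if its output is within total variation distance $1/10$ of $P$ for all data outside a set of probability $\delta$. It may know the model and the law of the data, and it need not use a Markov chain. It accesses the data through $O_\ell$.

We use two known bounds.

- **Adversary bound** (Theorem 6 in [20]). Relate inputs that require different answers, so that every input has at least $m$ partners. Let $l_{D,e}$ count the partners of $D$ that differ from it at position $e$. Suppose that $l_{D,e}\,l_{D',e}\le l$ whenever partners $D,D'$ differ at $e$. Then $\Omega(m/\sqrt l)$ quantum queries are needed.
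- **Counting bound** [21]. Distinguishing two Hamming weights in $[M/4,3M/4]$ that differ by $k$ takes $\Omega(M/k)$ quantum queries. The standard classical bound is $\Omega(M)$ when $k=O(\sqrt M)$.

**Theorem 7.** *There are absolute constants $C,\delta_0>0$ such that the following hold.*

1. *Let $N\ge2$ be even and $M\ge C\log N$. There is a model satisfying Assumption 3, with $\Delta=1/N$ and $H=O(\log N)$, for which every quantum $\frac1{10}$-sampler makes $\Omega(\sqrt{M/(\Delta\log N)})$ queries. For $N=2$, every classical one makes $\Omega(M)$ queries.*
2. *Let $M\ge C$ and $0\le\delta\le\delta_0$. There is a model satisfying Assumption 4, with $1/\Delta$ and $H$ both $O(\log M)$, for which every quantum $\delta$-sampler makes $\Omega(\min\{M,M^{3/4}/\sqrt\delta\})$ queries. Every classical one makes $\Omega(M)$ queries.*

The choice $\delta=0$ in part 2 gives the worst-case bound $\Omega(M)$.

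*Proof of part 1.* Let $\Omega=\{1,\dots,N\}$, with uniform prior and uniform proposal. The probability of moving from any state to $y$ is at least $P_\beta(y)/N$. So the gap is at least $1/N$ for all data and all $\beta$.

Put $\lambda=\log(100N)$, $p=\lambda/M$ and $p'=1/(100NM)$. Given $x$, the observations $X_i\in\{0,1\}^N$ consist of independent bits. The bit $X_{i,x}$ has mean $p'$, and all other bits have mean $p$. We take densities with respect to Bernoulli$(p)^{\otimes N}$, so that $\ell(i,y)$ depends only on $X_{i,y}$. With $k_y=\sum_iX_{i,y}$, the posterior is

$$P(y)\propto r^{k_y},\qquad r=\frac{p'(1-p)}{p(1-p')}\le\frac1{100N}.$$

Let $k=\lceil6\lambda\rceil$. Let $\mathcal G$ be the event that $k_x=0$ and $1\le k_y\le k$ for all $y\ne x$. By the union and Chernoff bounds, it fails with probability at most $Mp'+Ne^{-\lambda}+N2^{-6\lambda}\le0.03$. On $\mathcal G$ we have $P(x)\ge0.99$. Conditioned on $\mathcal G$, the sampler therefore outputs $x$ with probability at least $(1-0.1/0.97)\cdot0.89>3/4$.

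Let $n=\lfloor M/k\rfloor$. Consider an $N\times n$ Boolean matrix $D$ that has one zero row and exactly one 1 in each other row. We use the sampler to find the zero row. First permute the rows at random. Then, independently for each $y$:

- Draw $k_y$ from Binomial$(M,p)$ conditioned on $1\le k_y\le k$.
- Choose a uniformly random partial map $\pi_y$ from $\{1,\dots,M\}$ to $\{1,\dots,n\}$ under which each value has exactly $k_y$ preimages.
- Set $X_{i,y}=D_{y,\pi_y(i)}$, or $X_{i,y}=0$ if $\pi_y(i)$ is undefined.

The index of the zero row and the data $X$ now have exactly the law of $(x,X)$ conditioned on $\mathcal G$. Each query to $O_\ell$ costs $O(1)$ queries to $D$.

To apply the adversary bound, relate $D$ and $D'$ if their zero rows lie in different halves of $\Omega$ and all other rows agree. Each matrix has $nN/2$ partners. A position at which partners differ lies in the zero row of one and holds a 1 in the other. The two counts at this position are $N/2$ and $n$. Hence $\Omega(\sqrt{nN})$ quantum queries are needed.

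For $N=2$, the task is to locate the row containing a single 1 among $2n$ entries. Classically this takes $\Omega(n)=\Omega(M)$ queries. ∎

*Proof of part 2.* Let the $X_i$ be uniform on $\{\pm1\}$, and let $S=\sum_iX_i$. For an integer $m$ with $40\le m\le M^{1/4}$, take $\Omega=\{-m,\dots,m\}$, the uniform prior, and

$$f(X_i,j)=\frac12-\frac{jX_i}{4m}+\frac{j^2}{8M}\in[0,1].$$

Up to a constant, this is the negative log-likelihood of a Gaussian with mean $jm/M$ and variance $4m^2/M$. The posterior is

$$P(j)\propto\exp\big(-(j-S/m)^2/8\big).$$

Appendix C gives a data-independent proposal with gap $\Omega(1/\log m)$ for all data and all $\beta$. If $|S|\le m^2$, then $P(|j-S/m|\ge20)\le0.01$.

Call a value $s$ bad if the sampler fails on more than one tenth of the data with $S=s$. Every $s\equiv M\pmod2$ with $|s|\le\sqrt M$ has probability at least $c/\sqrt M$, for an absolute constant $c>0$. So at most $10\delta\sqrt M/c$ of these values are bad. Choose

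$$m=\max\Big\{40,\ \big\lceil(41\delta\sqrt M/c)^{1/2}\big\rceil\Big\},$$

which is at most $M^{1/4}$ for suitable $C$ and $\delta_0$.

There are at least $m^2/2$ pairs $(s,s+40m)$ with $-m^2\le s\le0$ and $s\equiv M\pmod2$. All their entries lie in $[-m^2,m^2]$. Each bad value belongs to at most two pairs, so some pair contains no bad value.

For this pair, permute the input at random and run the sampler. The two posterior centers are 40 apart, so the output identifies the value of $S$ with error probability at most $0.1+0.1+0.01$. This distinguishes two Hamming weights near $M/2$ that differ by $20m$. The counting bound gives $\Omega(M/m)$ quantum queries and $\Omega(M)$ classical queries. ∎

## V. Application: gravitational wave parameter estimation

In the standard noise model for a GW detector, the Fourier modes of the output are $\tilde s_k=\tilde h_k(x)+\tilde n_k$. Here $\tilde h(x)$ is the waveform, and the $\tilde n_k$ are independent complex Gaussians with known variances $S_k$. Up to constants,

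$$\ell(k,x)=|\tilde s_k-\tilde h_k(x)|^2/S_k .$$

As in [1], $O_\ell$ can be built from arithmetic circuits and a quantum random access memory, which is loaded once in time $O(M)$.

If the source parameters follow the prior, Assumption 3 holds for every waveform family. Theorem 6 then improves the cost of a credible interval from

$$\tilde O\Big(\frac{\rho\,M^{1/2}\bar L^{1/2}}{\Delta^{3/2}\epsilon^2}\Big)\qquad\text{to}\qquad\tilde O\Big(\Big(I+\frac1\epsilon\Big)\sqrt{\frac M\Delta}\Big),$$

where $\rho$ is the signal-to-noise ratio. The bound of [1] needs a uniform estimate on the whitened waveform in each frequency bin, and ours does not. The new bound also holds for non-Gaussian or nonstationary noise, provided that the noise is modeled correctly and $O_\ell$ evaluates its conditional log-densities.

## VI. Summary

We have determined how the quantum query complexity of posterior sampling depends on the number of observations. The optimal exponent is $1/2$ for data drawn from the model, $3/4$ for i.i.d. data with an arbitrary bounded loss, and $1$ in the worst case. The algorithms retain the quadratic speedup in the spectral gap, and state generation depends only polylogarithmically on the accuracy.

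Two questions remain open. We have not determined the optimal dependence on $I$ and $H$. For misspecified models, our bounds match in $M$ and $\delta$, but we do not know whether the factors $M^{3/4}$ and $\Delta^{-1/2}$ must multiply.

## Appendix A: Proof of Lemma 1

The function $g(\beta)=\log Z_\beta$ is convex, and it satisfies

$$g'(1)-g'(0)\le\bar L,\qquad\int_0^1\beta g''(\beta)\,d\beta=\mathrm{KL}(P\|P_0)\le I.$$

For $s<t$, convexity gives

$$\omega:=\langle P_s|P_t\rangle^2=e^{2g((s+t)/2)-g(s)-g(t)}\ge e^{-(t-s)(g'(t)-g'(s))/2}.$$

Call a dyadic interval $[s,t]=[k2^{-j},(k+1)2^{-j}]$ *long* if $\omega<3/4$. A long interval has $2^{-j}(g'(t)-g'(s))>1/2$. Hence $2^j<2\bar L$, and the interval contributes at least $k/2$ to the integral above. If there are $n$ long intervals at level $j$, then $n(n-1)/4\le I$. The total number of long intervals is thus at most

$$n_0=(1+2\sqrt I)(2+\log_2\bar L).$$

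Given $|P_s\rangle$, one can sample a Bernoulli($\omega$) variable and restore the state, with $O(1)$ expected uses of $R_s$ and $R_t$ (Proposition 2.3 in [12]). We run the following procedure on $[0,1]$, starting from $|P_0\rangle$.

> **Algorithm 1:** Move$(s,t)$
>
> 1. Estimate $\omega$ within $1/8$, with failure probability at most $1/(10(2n_0+1))$, from $O(\log n_0)$ such samples.
> 2. If the estimate is below $5/8$, call Move$(s,\frac{s+t}2)$ and then Move$(\frac{s+t}2,t)$.
> 3. Otherwise, measure the projectors onto $|P_t\rangle$ and $|P_s\rangle$ alternately until $|P_t\rangle$ is found.

As long as the estimates are correct, only long intervals are split, so there are at most $2n_0+1$ calls. Moreover, step 3 is reached only if $\omega\ge1/2$. Its first attempt succeeds with probability $\omega$, and each later attempt with probability $2\omega(1-\omega)$. The expected number of attempts is therefore at most $1+1/(2\omega)\le2$.

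All estimates are correct with probability at least $0.9$. By Markov's inequality, a run stopped after $O(n_0\log n_0)$ reflections finishes with probability at least $1/2$. A finished run holds exactly $|P\rangle$. Repeating $O(\log(1/\epsilon))$ times proves the lemma. ∎

## Appendix B: Proof of Lemma 3

**First algorithm.** Apply Theorem 1 to $b_i=\min\{1,a_i^2\}$ with $n=4\sqrt M$. Since $\|b\|\le\sqrt V$, this estimates $V$ within $\sqrt V/4$. The estimate is at most $1.25v$ if $V\le v$, and at least $1.5v$ if $V\ge2v$. Output 1 if it is at most $1.4v$. The vector $b$ is the same for $(x,y)$ and $(y,x)$, so $\chi$ is symmetric.

**Second algorithm.** Theorem 1 with $b=a$ and $n=\sqrt{Mv}$ gives $\hat z$ with $|\hat z-z|\le\|a\|/\sqrt v$. With $b_i=a_i^2$ and $n=2\sqrt M$, it estimates $\|a\|^2$ with relative error $1/2$. The square root $\hat r$ of twice this estimate satisfies $\|a\|\le\hat r\le2\|a\|$. Output 1 if $\hat z\ge-\Lambda-\hat r/\sqrt v$. Both claims follow when each estimate has failure probability at most $\zeta/2$.

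**Third algorithm.** We fix the query budgets in advance and analyze the case $V\le2v$. It suffices to achieve bias $O(\zeta)$ and then rescale $\zeta$.

At most $2v$ indices have $|a_i|>1$. Find them with $\tilde O(\sqrt{Mv})$ queries, and add their terms to $z_0$ to obtain $z_1$. Then $z=z_1+s$, where $s=\sum_{|a_i|\le1}a_i$ and $|s|\le M$.

If $|z_1|>M+2\log(1/\zeta)$, output $\mathbf 1_{z_1>0}$, which is within $\zeta$ of $\alpha(z)$. Otherwise $|z|\le z_{\max}:=2M+2\log(1/\zeta)$, and we use the identity ([22], 3.981.1)

$$\alpha(z)=\frac12+\frac12\tanh\frac z4=\frac12+\int_0^\infty\frac{2\sin(tz)}{\sinh(2\pi t)}\,dt .$$

Restricting the integral to $\zeta/z_{\max}\le t\le\log(1/\zeta)$ changes it by $O(\zeta)$. On this range, the weight $2/\sinh(2\pi t)$ has total mass $\Xi_0=O(\log(M/\zeta))$. Draw $t$ from the normalized weight. Given an encoding of the scalar $e^{itz}$, the Hadamard test produces a sign $\varsigma$ with mean $\sin(tz)$. Output $\frac12+\Xi_0\varsigma$, and set $\Xi=1+\Xi_0$.

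Since $z_1$ is known, it remains to encode $e^{its}$. Let $j_*$ be the least nonnegative integer with $4^{j_*}v\ge M$. For $0\le j<j_*$, let $C_j=\{i:2^{-j-1}<|a_i|\le2^{-j}\}$, and let $C_{j_*}=\{i:|a_i|\le2^{-j_*}\}$. Then $|C_j|\le8\cdot4^jv$ for every $j$. For $j<j_*$ this follows from $V\le2v$, and for $j=j_*$ from the choice of $j_*$. Define

$$p_j^\pm=\frac{2^j}M\sum_{i\in C_j}\max\{\pm a_i,0\}\ \le\ \bar p_j:=\min\Big\{1,\frac{8\cdot4^jv}M\Big\}.$$

With these definitions, $s=\sum_jM2^{-j}(p_j^+-p_j^-)$.

A uniform superposition over $i$, followed by a controlled rotation, encodes a column vector of norm $(p_j^\pm)^{1/2}$ with $O(1)$ queries. Let $\gamma_j=\max\{1,\frac12\bar p_j^{-1/2}\}$. If $\gamma_j>1$, amplify the vector by $\gamma_j$ using Theorem 2(1). Multiplying by the adjoint encodes the scalar $\gamma_j^2p_j^\pm$. Theorem 2(2) with $\tau=\pm tM2^{-j}/\gamma_j^2$ then encodes $\exp(\pm itM2^{-j}p_j^\pm)$. The number of queries is

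$$\tilde O\big(\gamma_j(1+|\tau|)\big)=\tilde O\big(\bar p_j^{-1/2}+tM2^{-j}\bar p_j^{1/2}\big)=\tilde O(\sqrt{Mv}).$$

The product of these $O(\log M)$ scalars is $e^{its}$. We take all encoding errors, and the failure probability of the search, to be a sufficiently high fixed power of $\zeta/M$. The total bias is then $O(\zeta)$, and the cost changes only by logarithmic factors. ∎

## Appendix C: The spectral gap in Theorem 7(2)

Let $c_m=2\sum_{k=1}^{2m}1/k$. Set $T(j,j')=1/(c_m|j-j'|)$ for $j\ne j'$, and put the remaining mass on $j'=j$. For any data and any $\beta$, the function $u=\beta(L-\min L)$ is convex on $\Omega$ and has minimum zero. Its level sets $\mathcal I_t=\{u\le t\}$ are intervals.

We compare the MH chain with the slice sampler

$$W(j,\cdot)=\int_{u(j)}^\infty e^{u(j)-t}\,\mathrm{Unif}(\mathcal I_t)\,dt .$$

The quantity $P_\beta(j)W(j,j')$ is proportional to $\int_{\max\{u(j),u(j')\}}^\infty e^{-t}|\mathcal I_t|^{-1}dt$, so $W$ is reversible for $P_\beta$. An interval containing $j$ and $j'$ has more than $|j-j'|$ points. Hence, for $j\ne j'$,

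$$P_\beta(j)W(j,j')\le\frac{\min\{P_\beta(j),P_\beta(j')\}}{|j-j'|}.$$

The right side is $c_m$ times the corresponding quantity for the MH chain. Comparing Dirichlet forms, the MH gap is at least the gap of $W$ divided by $c_m$.

If $\mathcal I_t$ has $n\ge1$ points on one side of a fixed minimizer, convexity bounds the sum of $u$ over them by $t(n+1)/2$. The average of $u$ over $\mathcal I_t$ is therefore at most $2t/3$, which gives

$$Wu\le\tfrac23u+\tfrac23 .$$

Moreover, whenever $u(j)\le5$, the measure $W(j,\cdot)$ dominates the fixed measure $\int_5^\infty e^{-t}\,\mathrm{Unif}(\mathcal I_t)\,dt$, whose mass is $e^{-5}$.

Harris' theorem, in the form of [23], states the following. Suppose that $Wu\le\gamma u+b$ with $\gamma<1$, and that the rows of $W$ on $\{u\le R\}$ dominate a common measure of mass $\mu>0$ for some $R>2b/(1-\gamma)$. Then $W$ converges geometrically at a rate depending only on $\gamma,b,R,\mu$. Here $R=5>4$ and all four numbers are absolute constants. So $W$ has gap $\Omega(1)$, and the MH chain has gap $\Omega(1/\log m)$. ∎
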